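\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Partial equivalence of Poisson and multinomial sampling in relational models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a relational model for a contingency table, Poisson and multinomial sampling are known to give the same fitted frequencies exactly when the model has an overall effect. This paper determines, for every relational model, which log-linear parameters are estimated identically under the two schemes. They are those that vanish on an explicit subspace of the design space, which is spanned by the overall effect when the latter is present. Agreement of the point estimates of a parameter is shown to be equivalent to agreement of its likelihood ratio statistics, to agreement of its exact conditional distributions at every sample size, and to its posterior independence from the total intensity under a flat prior. Examples without an overall effect illustrate both agreement and disagreement.
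\end{abstract}

\section*{Introduction}

The aim of this paper is to determine, for an arbitrary relational model, which part of the statistical analysis does not depend on whether the counts are Poisson or multinomial.

For traditional log-linear models the two schemes give the same fitted frequencies \cite{Birch} and the same large-sample inference for all parameters other than the intercept \cite{Palmgren,Lang96}. For suitable priors they also give the same posterior distributions \cite{Forster}. The likelihood results extend to models defined by homogeneous constraints \cite{Lang04}. Klimova, Rudas and Dobra \cite{KRD} introduced relational models, which need not have an intercept, or overall effect. They proved that the two schemes give the same fitted frequencies if and only if this effect is present (Theorem 3.3 of the first arXiv version). Later work on models without the overall effect deals with computing the estimates \cite{KR15,Forcina}, their existence \cite{KR16}, testing \cite{KRtest,Forcina}, and the consequences of adding the effect \cite{KR18}. In this literature, equivalence is a property of the model as a whole. It is left open whether a particular parameter can be estimated identically when the fitted tables differ, and what this would imply for finite-sample inference. Both questions are answered here.

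Section \ref{s1} associates with every model a subspace of its design space, called the scaling space, and gives a finite formula for it. This space plays the role of the overall effect in models that do not have one.

The main result, Theorem \ref{main}, is stated in Section \ref{s2}. A parameter has the same maximum likelihood estimate (MLE) under both schemes, for all tables, if and only if it vanishes on the scaling space. The same condition characterizes the agreement of likelihood ratio statistics, the agreement of exact conditional distributions, and posterior independence from the total intensity. For a parameter that does not satisfy it, the estimates agree only on an algebraic hypersurface of tables. The criterion of \cite{KRD}, read as a statement about all tables, follows in a stronger form: agreement in a single cell already forces the overall effect.

The difficult part of the theorem is that agreement of point estimates implies the two exact statements. In the classical case these hold because the sample size is a function of the statistics one conditions on, and this reason is not available without the overall effect. The proof, given in Section \ref{s3}, uses Huh's formula for the maximum likelihood degree \cite{Huh} and Deligne's rigidity theorem for variations of Hodge structure \cite{Deligne}. One step is a case of the principle, established in \cite{FM,MH}, that Euler integrals are singular only where an Euler characteristic drops.

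Section \ref{s4} applies the theorem to a model without the overall effect in which Fisher's exact test is valid under both schemes.

\section{Relational Models and the Scaling Space}\label{s1}

Let $\mathcal I$ be a set of at least two cells, and let $\A$ be a $J\times|\mathcal I|$ integer matrix of full row rank, with columns $a_i$. Its row space $R(\A)$, the design space, is assumed to contain a strictly positive vector. This covers the 0--1 model matrices without zero columns, and all their integer reparameterizations. Put
$$Z(\beta)=\sum_{i\in\mathcal I}e^{a_i\cdot\beta},\qquad \beta\in\RR^J .$$
The relational model for intensities consists of all vectors $\lambda=\exp(\A'\beta)$. The model for probabilities consists of the vectors $p=\exp(\A'\beta)$ with $Z(\beta)=1$. The overall effect is present if $\one\in R(\A)$.

A \emph{positive table} is a vector $y$ of positive integers. Its total is $N=\one\cdot y$ and its subset sums are $t=\A y$. The following description of the MLEs is known \cite{KR15,KR16}. For $t$ in the open convex cone $\mathcal C=\A\RR_{>0}^{\mathcal I}$, the Poisson log-likelihood $t\cdot\beta-Z(\beta)$ has a unique maximizer $\beta(t)$, and $t\mapsto\beta(t)$ is the analytic inverse of $\nabla Z:\RR^J\to\mathcal C$. Write
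$$\lambda(t)=\exp(\A'\beta(t)),\qquad z(t)=Z(\beta(t))$$
for the fitted intensities and their total. With $\mathbf H=\A\,\mathrm{diag}(\lambda)\A'$, the Hessian of $Z$,
\begin{equation}\label{newton}
\nabla z(t)=\mathbf H^{-1}t=\frac{d}{ds}\beta(st)\Big|_{s=1}.
\end{equation}
Hence $z(st)$ has a positive derivative in $s$. If $\A'k>0$, the identity $\sum_i(k\cdot a_i)\lambda_i(st)=s\,k\cdot t$ shows that $z(st)/s$ is bounded away from $0$ and $\infty$. Thus there is a unique $s^*=s^*(t)$ with $z(s^*t)=1$. Since $\beta(s^*t)$ maximizes $s^*t\cdot\beta-Z$, it is the unique maximizer of $t\cdot\beta$ on $\{Z=1\}$. Therefore
\begin{equation}\label{mle}
\hat\lambda=\lambda(t),\qquad \hat p=\lambda(s^*t).
\end{equation}
The functions $e^{\beta(t)}$, $z(t)$ and $s^*(t)$ are analytic. They are also semi-algebraic, because they are defined by Laurent polynomial equations.

\begin{definition}
For $\lambda$ in the model for intensities, let $u(\lambda)=\A'\mathbf H^{-1}\A\lambda$ be the least squares projection of $\one$ onto $R(\A)$ with weights $\lambda$. The linear span $\U$ of all vectors $u(\lambda)$ is called the \emph{scaling space} of the model.
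\end{definition}

By (\ref{newton}), $\U$ is spanned by the directions in which the Poisson fit moves when the data are rescaled:
\begin{equation}\label{flow}
s\,\frac{d}{ds}\log\lambda(st)=u(\lambda(st)).
\end{equation}

A set $B$ of $J$ cells is a \emph{basis} if the corresponding submatrix $\A_B$ is non-singular. For a basis $B$, let $e_B$ be the unique vector in $R(\A)$ that equals $1$ on $B$.

\begin{theorem}\label{formula}
The scaling space is spanned by the vectors
$$u_m=\sum_{B:\ \sum_{i\in B}a_i=m}\det(\A_B)^2\,e_B,\qquad m\in\ZZ^J,$$
of which only finitely many are non-zero. It contains a strictly positive vector. It is spanned by $\one$ if and only if the overall effect is present.
\end{theorem}

\begin{proof}
Cramer's rule and the Cauchy--Binet formula give the classical expression for a weighted least squares fit (see \cite{BT}):
$$\det(\mathbf H)\,u(\lambda)=\sum_B\det(\A_B)^2\Big(\prod_{i\in B}\lambda_i\Big)e_B=\sum_m e^{m\cdot\beta}u_m .$$
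The functions $e^{m\cdot\beta}$ are linearly independent, which proves the first claim. By (\ref{flow}), $\log\lambda(t)-\log\lambda(st)\in\U$, and this vector is positive for small $s$ because $z(st)\to0$. Finally, $\U\subseteq R(\A)$, and $u(\lambda)=\one$ for all $\lambda$ if $\one\in R(\A)$.
\end{proof}

\begin{example}\label{ex1}
In the crab bait model of \cite{KRD}, the cells are ``both baits'', ``sugarcane'' and ``fish'', and the parameter of the first cell is the product of the other two. The three bases have different column sums, and their vectors $e_B$ are $(2,1,1)$, $(1,1,0)$ and $(1,0,1)$. Thus $\U=R(\A)$. \qed
\end{example}

\begin{example}\label{ex2}
Suppose that two kinds of fish are used, each with or without sugarcane, and that the five cell parameters are
$$(\theta_1,\ \theta_1\xi,\ \theta_2,\ \theta_1\theta_2,\ \theta_1\theta_2\xi).$$
There is no overall effect. Put $v_1=(1,1,0,1,1)$ and $v_2=(0,0,1,1,1)$. For six of the eight bases, $e_B$ is $v_1$, $v_2$ or $v_1+v_2$. The other two, $\{1,3,5\}$ and $\{2,3,4\}$, have the same column sum and together contribute $v_1+2v_2$. Thus $\U$ is spanned by $v_1$ and $v_2$, and is a proper subspace of $R(\A)$. \qed
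\end{example}

\section{Poisson vs Multinomial Inference for a Parameter}\label{s2}

Split the rows of $\A$ into blocks $\A_0$ and $\A_1$, with $r\ge1$ and $q\ge1$ rows. Write $\beta=(\alpha,\eta)$ and $t=(t_0,t_1)$ accordingly, and put $T_0=\A_0Y$, $T_1=\A_1Y$ for the random table $Y$. The parameter of interest is $\eta$. Any collection of generalized log odds ratios $d_l\cdot\log\lambda$, $d_l\in\ZZ^{\mathcal I}$, is treated by letting the rows of $\A_0$ span the vectors in $R(\A)$ that are orthogonal to all $d_l$.

It is assumed that $R(\A_0)$ contains a strictly positive vector, so that every value of $\eta$ occurs in the model for probabilities. The proof of (A) $\Leftrightarrow$ (E) below does not use this assumption. By Theorem \ref{formula}, it therefore excludes no parameter whose estimates agree.

\begin{theorem}\label{main}
Fix any $\eta^0\in\RR^q$. The following statements are equivalent:
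\begin{enumerate}[(A)]
\item For every positive table, the Poisson and multinomial MLEs of $\eta$ are equal.
\item For every positive table, the Poisson and multinomial likelihood ratio statistics for the hypothesis $\eta=\eta^0$ within the model are equal.
\item For every $\eta$, every sample size $N$, and every value $t_0$ attainable at that sample size, the multinomial distribution of $T_1$ given $T_0=t_0$ equals the Poisson distribution of $T_1$ given $T_0=t_0$.
\item For every positive table, $\eta$ and the total intensity $Z$ are independent under the Poisson posterior for the flat prior on $\beta$.
\item $\U\subseteq R(\A_0)$.
\end{enumerate}
If they fail, the positive tables for which the two MLEs of $\eta$ are equal lie in the zero set of a non-zero polynomial.
\end{theorem}

Since (E) does not involve $\eta^0$, it implies that the two profile likelihoods of $\eta$ are proportional. Conditioning the posterior in (D) on $Z=1$ gives the multinomial posterior for the prior $\delta(Z-1)\,d\beta$, so (D) implies that the two posteriors of $\eta$ agree.

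The proof uses the following reformulations of (E).

\begin{lemma}\label{dep}
Each of the following is equivalent to (E):
\begin{enumerate}[(i)]
\item $z(t)$ does not depend on $t_1$;
\item the map $\beta\mapsto(Z,\nabla_\alpha Z)$ has rank at most $r$ everywhere;
\item $P(Z,\nabla_\alpha Z)\equiv0$ for some non-zero polynomial $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (E) says that the last $q$ components of $\mathbf H^{-1}t$ vanish on $\mathcal C$. By (\ref{newton}) and the convexity of $\mathcal C$, this is (i). In the coordinates $t$, the map in (ii) is $t\mapsto(z(t),t_0)$, so (i) and (ii) are equivalent. Its components are Laurent polynomials in $e^\beta$, so (ii) and (iii) are equivalent by the Jacobian criterion for algebraic dependence.
\end{proof}

Two more objects are needed. Let $W(N,t_0,t_1)$ be the number of sequences of $N$ cells whose columns add up to $(t_0,t_1)$, that is, the coefficient of $e^{t\cdot\beta}$ in $Z^N$. The two conditional distributions in (C) are proportional to
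$$W(N,t_0,t_1)\,e^{t_1\cdot\eta}\qquad\mbox{and}\qquad\sum_{M\ge0}\frac{W(M,t_0,t_1)}{M!}\,e^{t_1\cdot\eta}.$$
Hence (C) is equivalent to the statement
\begin{equation}\label{rank}
\mbox{for each }t_0\mbox{, the matrix }\big(W(N,t_0,t_1)\big)_{N,\,t_1}\mbox{ has rank at most one.}
\end{equation}
Next, let $\mu_{t_0,\eta}$ be the image of the measure $e^{t_0\cdot\alpha}d\alpha$ under $\alpha\mapsto Z(\alpha,\eta)$. The posterior in (D) is proper because $t\in\mathcal C$, and under it the distribution of $(Z,\eta)$ is proportional to $e^{-z}e^{t_1\cdot\eta}\mu_{t_0,\eta}(dz)\,d\eta$. As $\mu_{t_0,\eta}(0,z]$ is continuous in $\eta$, (D) is equivalent to the statement
\begin{equation}\label{prop}
\mbox{for each positive table }y\mbox{, the measures }\mu_{\A_0y,\eta},\ \eta\in\RR^q,\mbox{ are proportional.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\

(A) $\Longleftrightarrow$ (E)

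By (\ref{flow}), (E) holds if and only if the component $\eta(st)$ of $\beta(st)$ is constant in $s$ for all $t\in\mathcal C$. By (\ref{mle}), and because $\hat p$ is unchanged when $y$ is rescaled, this holds if and only if the two estimates of $\eta$ agree for all real $y>0$. The set of real $y>0$ on which they agree is semi-algebraic, and it is the zero set of an analytic map. If it is not the whole orthant, it has empty interior and so lies in the zero set of a non-zero polynomial. It then cannot contain all positive tables. This also proves the last claim of the theorem.

(B) $\Longleftrightarrow$ (E)

Let $G_\lambda(t)$ and $G_p(t)$ be the Poisson and multinomial likelihood ratio statistics, and let $z_0(t_0)$ be the fitted Poisson total under $\eta=\eta^0$. Differentiating $\max(t\cdot\beta-Z/s)$ in $s$, over the model and over the hypothesis, gives
\begin{equation}\label{lr}
\frac{d}{ds}\,\frac{G_\lambda(st)}{s}=\frac{2\{z(st)-z_0(st_0)\}}{s^2}.
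\end{equation}
The fit under the hypothesis is a point of the model with $\nabla_\alpha Z=t_0$. So (E) implies $z(t)=z_0(t_0)$, by Lemma \ref{dep}. The factor $s^*$ is then the same for the model and for the hypothesis, and (\ref{lr}) gives $G_p(t)=G_\lambda(s^*t)/s^*=G_\lambda(t)$.

Conversely, assume (B) and let $t=\A y$ for a positive table $y$. Since $G_p(kt)=kG_p(t)$, the function $G_\lambda(st)/s$ has the same value at all positive integers. By Rolle's theorem, $z(st)-z_0(st_0)$ has infinitely many zeros. It is semi-algebraic and analytic in $s$, so it vanishes identically. The rays through such $t$ are dense in $\mathcal C$, and Lemma \ref{dep}(i) follows.

(C) $\Longrightarrow$ (E)

If $\one\in R(\A_0)$, then (E) holds by Theorem \ref{formula}. Otherwise the cone $\{(\one\cdot y,\A_0y):y\in\RR^{\mathcal I}_{>0}\}$ is open in $\RR^{r+1}$. For $(x,t_0)$ in this cone put
$$\Lambda(x,t_0,\eta)=\min_\alpha\{x\log Z(\alpha,\eta)-t_0\cdot\alpha\}.$$
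The minimum is attained at the unique $\alpha$ with $\nabla_\alpha Z/Z=t_0/x$, and $\partial\Lambda/\partial x=\log Z$ at this point. Let $(x,t_0)$ be rational, and let $k\to\infty$ through the multiples of a suitable integer. Then
$$\sum_{t_1}W(kx,kt_0,t_1)e^{t_1\cdot\eta}=e^{k\Lambda(x,t_0,\eta)}\Pr(S_{kx}=kt_0),$$
where $S_{kx}$ is a sum of $kx$ independent copies of a bounded lattice vector with mean $t_0/x$. By the local limit theorem the probability is $e^{o(k)}$. Hence (\ref{rank}) implies that $\Lambda(x_1,t_0,\eta)-\Lambda(x_2,t_0,\eta)$ does not depend on $\eta$, for rational arguments and then, by continuity, for all. So $\partial\Lambda/\partial x$ does not depend on $\eta$. This means that $Z$, and with it $\nabla_\alpha Z$, is a smooth function of the $r$ variables $\nabla_\alpha Z/Z$. Lemma \ref{dep}(ii) follows.

(D) $\Longrightarrow$ (E)

As $k\to\infty$,
$$k^{-1}\log\mu_{kt_0,\eta}(0,z]\ \longrightarrow\ \sigma(z,t_0,\eta)=\max\{t_0\cdot\alpha:\ Z(\alpha,\eta)\le z\}.$$
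By (\ref{prop}), applied to the tables $ky$, the derivative $\partial\sigma/\partial z$ does not depend on $\eta$ when $t_0=\A_0y$. By homogeneity and continuity this holds for all real $y>0$. The maximizer satisfies $Z=z$ and $\nabla_\alpha Z=st_0$, where $1/s=\partial\sigma/\partial z$. So the increasing bijection between $z$ and $s$ does not depend on $\eta$. Taking $s=1$ shows that $Z$ is a function of $\nabla_\alpha Z$, which is Lemma \ref{dep}(i).

(E) $\Longrightarrow$ (C) and (D)

This is Theorem \ref{exact} below.
\end{proof}

The next result compares the fitted frequencies themselves. For $d\in\ZZ^{\mathcal I}$, write $\lambda^d=\prod_i\lambda_i^{d_i}$.

\begin{corollary}
The equality $\hat\lambda^d=(N\hat p)^d$ holds for all positive tables if and only if either the overall effect is present, or $d$ is orthogonal to both $\one$ and $\U$. In particular, if the two fitted frequencies of one fixed cell agree for all positive tables, the overall effect is present.
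\end{corollary}

\begin{proof}
As in the proof of (A) $\Leftrightarrow$ (E), the equality holds for all positive tables if and only if, for all real $y>0$ and $t=\A y$,
$$d\cdot\log\lambda(t)-d\cdot\log\lambda(s^*t)=(d\cdot\one)\log(\one\cdot y).$$
If $\one\in R(\A)$, then $\lambda(st)=s\lambda(t)$ and $s^*=1/(\one\cdot y)$, so this identity holds. If $d\cdot\one\ne0$, the identity makes $\one\cdot y$ a function of $\A y$, which forces $\one\in R(\A)$. If $d\cdot\one=0$, it says that $d\cdot\log\lambda(st)$ is constant in $s$. By (\ref{flow}), this means that $d$ is orthogonal to $\U$.
\end{proof}

\textbf{Example \ref{ex1} (Revisited)}
Since $\U=R(\A)$, no parameter is free of the sampling scheme. For instance, write the cell parameters as $(\theta^2\xi,\theta\xi,\theta)$, with $\eta=\log\xi$. For the counts $(36,2,11)$ analyzed in \cite{KRD}, the estimate of $\xi$ is $0.25$ under Poisson sampling and $0.74$ under multinomial sampling. For $t_0=2$, the non-zero rows of the matrix in (\ref{rank}) are $(0,1,0)$ and $(1,2,1)$. \qed

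\medskip

\textbf{Example \ref{ex2} (Revisited)}
Condition (E) holds for $\eta=\log\xi$. The two kinds of fish are therefore compared in the same way under both schemes, although the fitted tables differ. The conditional distribution in (C) is binomial, with success probability $\xi/(1+\xi)$. \qed

\section{Factorization of Euler Integrals and Exact Inference}\label{s3}

\begin{theorem}\label{exact}
If $\U\subseteq R(\A_0)$, then (\ref{rank}) and (\ref{prop}) hold.
\end{theorem}

Condition (E) is assumed throughout this section. The proof first factorizes an integral over a complex torus, then transfers the factorization to an integral over the positive orthant, and finally reads off the numbers $W$ from the poles of the latter.

Put $\theta=e^\alpha$ and $\xi=e^\eta$, and let $\mathcal A$ be the set of columns of $\A_0$. After a rational change of basis in $R(\A_0)$, which affects none of the statements, $\mathcal A$ generates the group $\ZZ^r$. Then
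$$Z=\sum_{a\in\mathcal A}f_a(\xi)\theta^a,$$
where the $f_a$ are non-zero Laurent polynomials with non-negative coefficients. The polytope $\Delta=\mathrm{conv}(\{0\}\cup\mathcal A)$ has a non-empty interior $\Delta^\circ$, and $0$ is one of its vertices. From now on $\theta$ ranges over $\TT=(\CC^*)^r$, and $\nabla=(\theta_j\,\partial/\partial\theta_j)_j$. The identity $P(Z,\nabla Z)=0$ of Lemma \ref{dep} remains valid for complex $\theta$ and $\xi$.

Let $\mathcal B$ be the set of $b=(c,\xi)\in\CC^*\times(\CC^*)^q$ with $f_a(\xi)\ne0$ for all $a$. Put
$$F_b=c+Z(\cdot,\xi),\qquad X_b=\{\theta\in\TT:\ F_b(\theta)\ne0\}.$$
The map $(\theta,F_b)$ embeds $X_b$ as a smooth irreducible closed subvariety of $(\CC^*)^{r+1}$. In this section $t$ denotes a vector with $r$ components. With $\theta=e^{x+i\varphi}$, define
$$Q(b;t,\kappa)=\int_{X_b}e^{2t\cdot x}|F_b|^{-2\kappa}\,dx\,d\varphi,\qquad
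I(b;t,\kappa)=\int_{\RR^r}e^{t\cdot x}F_b(e^x)^{-\kappa}\,dx .$$
The integral $I$ is used only for positive $b$. It converges for $\kappa>0$ and $t\in\kappa\Delta^\circ$. A function $G(c,\xi)$ is said to \emph{separate} at the quadruple $(c_1,c_2,\xi_1,\xi_2)$ if
$$G(c_1,\xi_1)\,G(c_2,\xi_2)=G(c_1,\xi_2)\,G(c_2,\xi_1).$$

By resolution of singularities, generic smoothness and noetherian induction, $\mathcal B$ can be partitioned into finitely many smooth subvarieties over each of which the $X_b$ are the complements of a relative normal crossing divisor in a smooth projective family. Let $\mathcal B_0$ be the open member of the partition. As $E$ runs over the boundary components of all the $X_b$, the vectors $(\nu,\ell)=(\ord_E\theta,\ord_EF_b)$ form a finite set $\mathcal O\subset\ZZ^{r+1}$. This set does not contain $0$, because $X_b$ is closed in $(\CC^*)^{r+1}$ (cf.\ \cite[Lemma 2.3]{Huh}).

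The following published results are used. The topological Euler characteristic is denoted by $\chi$.

\begin{enumerate}[(F1)]
\item \cite[Theorem 1]{Huh} On a smooth irreducible closed $r$-dimensional subvariety $X$ of a torus, a general linear combination of the logarithmic differentials of the coordinates has exactly $(-1)^r\chi(X)$ zeros, all non-degenerate.
\item \cite[Proposition 1.13]{Deligne} Consider complex variations of Hodge structure on a smooth quasi-projective variety that are direct summands of polarizable integral variations. Each of them is a direct sum of sub-variations with irreducible local systems. An irreducible local system underlies at most one such variation, up to a shift of the bigrading.
\item \cite[\S1]{EV} Let $X$ be affine of dimension $r$ and the complement of a normal crossing divisor in a smooth projective variety. If a rank one local system $\mathcal L$ has non-trivial monodromy around every boundary component, then $H^k_c(X,\mathcal L)=0$ for $k\ne r$. Hence $\dim H^r_c(X,\mathcal L)=(-1)^r\chi(X)$.
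\item \cite[Corollaire 4.1.2]{BBD} The direct image with compact supports under an affine morphism is left exact for the perverse $t$-structure.
\end{enumerate}

The hypothesis (E) enters only through the first lemma.

\begin{lemma}\label{euler}
There is a finite set $\Sigma\subset\CC$, containing $0$ and not depending on $\xi$, such that for each $\xi$ the number $\chi(X_{c,\xi})$ is the same for all $c\notin\Sigma$.
\end{lemma}

\begin{proof}
Let $P_k(z,v)$ be the non-zero part of $P(z,v)$ that has the lowest degree $k$ in $v$. Let $\Sigma$ consist of $0$ and the finitely many $c$ with $P_k(-c,\cdot)\equiv0$. Fix $\xi$ and $c_1,c_2\notin\Sigma$. Almost every $m\in\CC^r$ has the following properties:
\begin{enumerate}[(a)]
\item $1,m_1,\dots,m_r$ are linearly independent over $\mathbb Q$;
\item $P_k(-c_1,m)\ne0$ and $P_k(-c_2,m)\ne0$;
\item $\Gamma=\{(\theta,s)\in\TT\times\CC^*:\nabla Z=sm\}$ is a smooth curve;
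\item the conclusion of (F1) holds for $d\log F_b-m\cdot d\log\theta$ at $b=(c_1,\xi)$ and at $b=(c_2,\xi)$.
\end{enumerate}
Consider the function $\psi=s-Z$ on $\Gamma$. Its fibre over $c_i$ is the zero scheme of the form in (d). So it consists of $(-1)^r\chi(X_{c_i,\xi})$ points, at which $\psi$ is unramified. Components of $\Gamma$ on which $\psi$ is constant do not meet these finite fibres. On the smooth completion of any other component, $\psi$ takes every value equally often. It remains to show that $\psi$ is not equal to $c_1$ or $c_2$ at a puncture.

Consider a puncture at which $\psi$ is finite. On $\Gamma$,
$$m\cdot d\log\theta=\frac{dZ}{s}=\frac{ds}{s}-\frac{d\psi}{s}.$$
Suppose that $s$ does not vanish at the puncture. Then $d\psi/s$ is holomorphic there, and taking residues gives $m\cdot\ord\theta=\ord s$. By (a), all these orders are zero. The point then lies in $\TT\times\CC^*$, in which $\Gamma$ is closed, so it is not a puncture. Hence $s=0$ and $Z=-\psi$ at the puncture. Dividing $P(Z,sm)=0$ by $s^k$ gives $P_k(-\psi,m)=0$ there, and (b) completes the proof.
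\end{proof}

\begin{lemma}\label{ltwo}
There is a $\kappa_0>0$ such that the following statements hold for all $b\in\mathcal B$ and all $(t,\kappa)$ in $\mathcal R=\{0<\kappa<\kappa_0,\ t\in\kappa\Delta^\circ\}$.
\begin{enumerate}[(i)]
\item $Q$ is finite, and for fixed $\xi_1,\xi_2$ the ratio $Q(c,\xi_1)/Q(c,\xi_2)$ is bounded on $c\in\CC^*$.
\item A regular function $g$ on $X_b$ with $\int|g|^2e^{2t\cdot x}|F_b|^{-2\kappa}dx\,d\varphi<\infty$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_b(x)=\max\{|c|,\ \max_a|f_a(\xi)|e^{a\cdot x}\}$. Choose $k\in\ZZ^r$ such that $a\mapsto k\cdot a$ is injective on $\{0\}\cup\mathcal A$, and let $D$ be the difference between its largest and smallest values. Choose $\kappa_0$ with $2\kappa_0D<1$ and $\kappa_0\,\mathrm{diam}\,\Delta<1$. Then
\begin{equation}\label{two}
\int|F_b(e^{x+i\varphi})|^{-2\kappa}d\varphi\ \asymp\ M_b(x)^{-2\kappa},
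\end{equation}
with constants that do not depend on $b$ or $x$. The lower bound follows from $|F_b|\le(|\mathcal A|+1)M_b$. For the upper bound, restrict $F_b$ to a circle $\{(\theta_jw^{k_j})_j:|w|=1\}$. Up to a power of $w$, it becomes a polynomial $p_0\prod_l(w-\rho_l)$ of degree $D$ whose largest coefficient has modulus $M_b(x)$. Thus $M_b(x)\le2^D|p_0|\prod_l\max(1,|\rho_l|)$. Since $2\kappa D<1$,
$$\int_{|w|=1}|w-\rho|^{-2\kappa D}|dw|\le\mathrm{const}\cdot\max(1,|\rho|)^{-2\kappa D}$$
for all $\rho\in\CC$. H\"older's inequality gives the upper bound on each circle, and averaging over the circles gives (\ref{two}).

For real $v$, the integral $\int e^{2v\cdot x}M_b(x)^{-2\kappa}dx$ is finite exactly when $v\in\kappa\Delta^\circ$. Also, $M_{c,\xi_2}/M_{c,\xi_1}$ is bounded uniformly in $c$ and $x$. This proves (i).

In (ii), local integrability excludes a pole of $g$ along $\{F_b=0\}$, so $g$ is a Laurent polynomial. By the pointwise bound on $|F_b|$ and Parseval's identity, every exponent $n$ of $g$ satisfies $t+n\in\kappa\Delta^\circ$. This set contains $t$ and has diameter less than $1$, so $n=0$.
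\end{proof}

Being a Laplace transform, $Q$ is holomorphic in $(t,\kappa)$ when $\re(t,\kappa)\in\mathcal R$.

\begin{lemma}\label{hodge}
At almost every positive quadruple, $Q(\cdot\,;t,\kappa)$ separates for all complex $(t,\kappa)$ with real part in $\mathcal R$.
\end{lemma}

\begin{proof}
The rational $(t,\kappa)\in\mathcal R$ with $\nu\cdot t-\ell\kappa\notin\ZZ$ for all $(\nu,\ell)\in\mathcal O$ form a countable dense subset of $\mathcal R$. It suffices to prove, for each of them, that $Q$ separates on a non-empty Zariski open set of complex quadruples. Fix such a point, and let $n$ be a common denominator of its coordinates.

\emph{Step 1: $Q$ is a Hodge norm.} The variety
$$\tilde X_b=\{(\vartheta,w)\in(\CC^*)^{r+1}:\ w^n=F_b(\vartheta_1^n,\dots,\vartheta_r^n)\}$$
is an unramified Galois cover of $X_b$ with group $(\ZZ/n)^{r+1}$. The form
$$\omega=\theta^tF_b^{-\kappa}\,\frac{d\theta_1}{\theta_1}\wedge\dots\wedge\frac{d\theta_r}{\theta_r}$$
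is regular on $\tilde X_b$ and transforms by a character $\varrho$ of this group. By equivariant resolution, the $\tilde X_b$ have equivariant compactifications $\bar X_b$ that form a smooth projective family over a Zariski open set $\mathcal B_1\subseteq\mathcal B$. The $\varrho$-parts of $H^r(\bar X_b,\CC)$ form a polarized complex variation of Hodge structure $\mathbb V$ on $\mathcal B_1$.

The holomorphic $r$-forms on $\bar X_b$ are the square integrable regular $r$-forms on $\tilde X_b$. Those that transform by $\varrho$ have the form $g\omega$ with $g$ regular on $X_b$. By Lemma \ref{ltwo}, $\mathbb V^{r,0}$ is therefore a line bundle, with nowhere vanishing holomorphic section $\omega$. The value of the polarization, a flat Hermitian form, at $(\omega,\omega)$ is a non-zero constant times $Q(b)$. In particular, $Q$ is real analytic on $\mathcal B_1$.

Let $\xi$ be such that $S_\xi=\{c\notin\Sigma:(c,\xi)\in\mathcal B_1\}$ is non-empty, and hence cofinite. Decompose $\mathbb V$ over $S_\xi$ as in (F2). Since $\mathbb V^{r,0}$ has rank one, $\omega$ lies in a single irreducible summand $\mathbb L_\xi$, and it spans the smallest non-zero step of the Hodge filtration of $\mathbb L_\xi$.

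\emph{Step 2: $\mathbb L_\xi$ extends to $\CC\setminus\Sigma$.} Let $\mathrm{pr}$ be the projection onto $c$ from the smooth affine $(r+1)$-dimensional variety $\{(c,\theta):c\notin\Sigma,\ \theta\in X_{c,\xi}\}$. On this variety, let $\mathcal L$ be the $\varrho$-part of the direct image of the constant sheaf of the cover. It is a rank one local system. Its monodromies around the boundary components of a fibre are $\exp\{\pm2\pi i(\nu\cdot t-\ell\kappa)\}\ne1$.

By (F3), $R\,\mathrm{pr}_!\mathcal L$ is a single constructible sheaf $\mathcal F$ placed in degree $r$, with stalks of dimension $(-1)^r\chi(X_{c,\xi})$. By (F4), applied to the perverse sheaf $\mathcal L[r+1]$, the sheaf $\mathcal F$ has no non-zero section supported at a point. Each stalk thus injects into the monodromy invariants of the nearby stalks. All stalks have the same dimension by Lemma \ref{euler}. Hence $\mathcal F$ is a local system on $\CC\setminus\Sigma$.

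The boundary $\partial_b=\bar X_b\setminus\tilde X_b$ is projective of dimension $r-1$, so the $r$th step of the Hodge filtration of $H^r(\partial_b)$ is zero \cite[8.2.4]{HodgeIII}. The exact sequence $H^r_c(\tilde X_b)\to H^r(\bar X_b)\to H^r(\partial_b)$ shows that $\omega$ lies in the image of $\mathcal F\to\mathbb V$ over $S_\xi$. This image is a local system, so it contains the irreducible $\mathbb L_\xi$. Thus $\mathbb L_\xi$ is the restriction of an irreducible constituent of $\mathcal F$.

\emph{Step 3: rigidity.} The local system $\mathcal F$ is defined over a cyclotomic field, and the group $\pi_1(\CC\setminus\Sigma)$ is finitely generated. So the extensions of the $\mathbb L_\xi$ fall into countably many isomorphism classes. One class is therefore shared by all $\xi$ in a set $\Xi\subset\CC^q$ of positive outer measure.

Let $\xi_1,\xi_2\in\Xi$, and take an isomorphism of local systems $\mathbb L_{\xi_1}\to\mathbb L_{\xi_2}$ over $S=S_{\xi_1}\cap S_{\xi_2}$. By (F2), it respects the Hodge filtrations up to a shift. It thus maps $\omega(c,\xi_1)$ to $h(c)\,\omega(c,\xi_2)$, with $h$ holomorphic on $S$. By Schur's lemma, it preserves the flat Hermitian forms up to a constant. Hence
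$$|h(c)|^2=\mathrm{const}\cdot Q(c,\xi_1)/Q(c,\xi_2).$$
By Lemma \ref{ltwo}(i), $h$ is bounded on the cofinite set $S$, so it is constant.

The quadruples for which all four points $(c_i,\xi_j)$ lie in $\mathcal B_1$ form a connected Zariski open set. It has been shown that $Q$ separates on a subset of positive outer measure. By real analyticity it separates on the whole set.
\end{proof}

The passage from $Q$ to $I$ uses the critical points of
$$\Phi_b=\log F_b-\tau\cdot\log\theta,\qquad\tau\in\Delta^\circ .$$
The real part of $\Phi_b$ is single-valued on $X_b$. For positive $b$, the function $\Phi_b(e^x)$ on $\RR^r$ has a positive definite Hessian and tends to infinity with $|x|$. So there is exactly one positive critical point.

\begin{lemma}\label{saddle}
Let $b$ be positive. For almost every $\tau\in\Delta^\circ$, the function $\Phi_b$ has finitely many critical points $\theta^{(0)},\theta^{(1)},\dots$ in $X_b$, all non-degenerate. If $\theta^{(0)}$ is the positive one and $\phi_k=\re\Phi_b(\theta^{(k)})$, then $\phi_k+\phi_l=2\phi_0$ only for $k=l=0$.
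\end{lemma}

\begin{proof}
The critical points form the fibre over $\tau$ of the dominant map $\nabla\log F_b:X_b\to\CC^r$. Over a Zariski open set this map is a finite unramified covering. The covering is connected, because $X_b$ is irreducible. Label its branches over a small complex ball centered at a point of $\Delta^\circ$. For real $\tau$ in the ball, the $\phi_k$ are analytic, with gradients $-\log|\theta^{(k)}|$. It suffices to show that an identity $\phi_k+\phi_l\equiv2\phi_0$ forces $k=l=0$.

Differentiating the identity gives $|\theta_j^{(k)}\theta_j^{(l)}|=(\theta_j^{(0)})^2$ for each $j$. Complex conjugation permutes the branches, say by $k\mapsto\bar k$. Hence
\begin{equation}\label{avg}
\theta_j^{(k)}\theta_j^{(\bar k)}\theta_j^{(l)}\theta_j^{(\bar l)}=(\theta_j^{(0)})^4
\end{equation}
for real $\tau$, and therefore on the whole ball.

Fix $j$. On some open subset of the ball, one branch has the largest value of $|\theta_j|$ throughout. Continue (\ref{avg}) along a loop that carries branch $0$ to this branch. By maximality, all five functions in the continued identity have the same modulus on that open set. By the open mapping theorem, their ratios are constants of modulus one. Continuing back gives $|\theta_j^{(k)}|=|\theta_j^{(l)}|=\theta_j^{(0)}$ for real $\tau$.

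As this holds for all $j$, the triangle inequality gives $\phi_k\le\phi_0$ and $\phi_l\le\phi_0$, so both are equalities. Since $c>0$, all monomials $\theta^a$, $a\in\mathcal A$, are then positive at $\theta^{(k)}$ and $\theta^{(l)}$. Since $\mathcal A$ generates $\ZZ^r$, both points are positive, and $k=l=0$.
\end{proof}

\begin{lemma}\label{real}
For $\kappa>0$ and $t\in\kappa\Delta^\circ$, the function $I(\cdot\,;t,\kappa)$ separates at every positive quadruple.
\end{lemma}

\begin{proof}
Fix a positive $b_0\in\mathcal B_0$. Let $\tau$ satisfy Lemma \ref{saddle} for $b_0$, and let $\nu\cdot\tau\ne\ell$ for all $(\nu,\ell)\in\mathcal O$. Almost every $\tau\in\Delta^\circ$ qualifies. The form $d\Phi_b$ has a non-zero residue along each boundary component. So it has no zeros near the boundary, uniformly for $b$ near $b_0$. For such $b$, the critical points are thus the continuations of those for $b_0$, and their values $\phi_k(b)$ are continuous in $b$.

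\emph{Step 1: asymptotic expansions.} Let $b$ be positive and near $b_0$. By the Morse lemma, there are real analytic coordinates $w$ at the positive critical point in which $\Phi_b=\phi_0(b)+\frac12\sum w_j^2$ and $dx=h(w)\,dw$, with $h(0)>0$. Write $L_w=\sum\partial^2/\partial w_j^2$, and define the formal series
$$g_b(\zeta)=\sum_{k\ge0}\frac{(L_w^kh)(0)}{k!\,(2\zeta)^k}.$$
Laplace's method gives, for real $\zeta\to+\infty$,
\begin{equation}\label{lap}
I(b;\zeta\tau,\zeta)\sim e^{-\zeta\phi_0(b)}(2\pi/\zeta)^{r/2}g_b(\zeta).
\end{equation}

Now fix $\varepsilon\in(0,\kappa_0)$, let $\zeta=\varepsilon+iM$ with $M\to+\infty$, and consider
$$Q(b;\zeta\tau,\zeta)=\int_{X_b}e^{-2\zeta\re\Phi_b}\,dx\,d\varphi .$$
Use a partition of unity on the compactification of $X_b$. Near a boundary point there are coordinates $y$ in which the boundary is $y_1\cdots y_k=0$ and $\re\Phi_b$ is $\sum_{j\le k}\gamma_j\log|y_j|$ plus a smooth function, with all $\gamma_j\ne0$. The amplitude is an integrable product of powers of $|y_1|,\dots,|y_k|$, times a smooth function with compact support. The vector field $|y_1|\,\partial/\partial|y_1|$ preserves this class of amplitudes, and it maps $\re\Phi_b$ to a function that is smooth and non-zero near the point. Repeated integration by parts shows that the boundary contributes $O(M^{-n})$ for every $n$.

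By the method of stationary phase \cite[\S7.7]{Hormander}, $Q$ therefore has an asymptotic expansion with one term for each critical point. This term is $e^{-2iM\phi_k(b)}$ times a series in $1/M$. At the positive point, extend the coordinates holomorphically and write $w=u+iv$. The integrand becomes
$$e^{-2\zeta\phi_0(b)}\,e^{-\zeta(|u|^2-|v|^2)}\,h(w)h(\bar w)\,du\,dv .$$
Termwise Gaussian integration applies the operator $(i\pi/\zeta)^r\exp\{(L_u-L_v)/(4\zeta)\}$ to $h(w)h(\bar w)$ at $0$. Since $L_u-L_v=2(L_w+L_{\bar w})$, the term of the positive point is
\begin{equation}\label{sp}
e^{-2\zeta\phi_0(b)}(i\pi/\zeta)^r\,g_b(\zeta)^2 .
\end{equation}

\emph{Step 2: the expansion of $I$ separates.} Take a positive quadruple for which Lemma \ref{hodge} holds and the four points $b_{ij}=(c_i,\xi_j)$ are close to $b_0$. Expand both sides of $Q(b_{11})Q(b_{22})=Q(b_{12})Q(b_{21})$. The series attached to each frequency are uniquely determined, because a non-zero finite trigonometric sum does not tend to zero. By Lemma \ref{saddle} and continuity, each side has exactly one term $e^{-2iM\phi}$ with $\phi$ close to $2\phi_0(b_0)$, namely the product of two terms (\ref{sp}). These two products are thus equal. Taking square roots, which is legitimate as the series $g_b$ have positive constant terms, gives
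$$\phi_0(b_{11})+\phi_0(b_{22})=\phi_0(b_{12})+\phi_0(b_{21}),\qquad g_{b_{11}}g_{b_{22}}=g_{b_{12}}g_{b_{21}} .$$
By (\ref{lap}), $I(b_{11})I(b_{22})$ and $I(b_{12})I(b_{21})$ have the same asymptotic expansion.

\emph{Step 3: the expansion determines the integral.} Each of the two products has the form $\int_{\RR^{2r}}e^{-\zeta\Psi}$, where $\Psi$ is analytic, has a positive definite Hessian and tends to infinity. Let $V(s)$ be the volume of $\{\Psi\le\min\Psi+s\}$, so that
$$\int_{\RR^{2r}} e^{-\zeta\Psi}=e^{-\zeta\min\Psi}\int_0^\infty e^{-\zeta s}\,dV(s).$$
Polar coordinates around the minimizer and the implicit function theorem show that $V$ is analytic on $(0,\infty)$. Morse coordinates show that, for small $s$, it is a convergent series $\sum_kV_ks^{r+k}$. The last integral then has the expansion $\sum_kV_k\,(r+k)!\,\zeta^{-r-k}$. So the expansion determines $V$ near $0$, and hence on $(0,\infty)$. The two products are therefore equal for all $\zeta>0$.

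This holds on a set of positive quadruples of positive measure. As $I$ is analytic in $b$, it holds for all positive quadruples. By continuity it holds for all $\tau\in\Delta^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $t_0=\A_0y$ for a positive table $y$. If $\kappa>\one\cdot y$, then $t_0\in\kappa\Delta^\circ$, and
$$I(c,e^\eta;t_0,\kappa)=\frac1{\Gamma(\kappa)}\int_0^\infty e^{-cs}s^{\kappa-1}\int_0^\infty e^{-sz}\mu_{t_0,\eta}(dz)\,ds .$$
By Lemma \ref{real}, these functions of $c$ are proportional for different $\eta$. The uniqueness theorem for Laplace transforms, applied twice, gives (\ref{prop}).

To prove (\ref{rank}), fix an irrational $\kappa>0$ and continue $I$ meromorphically in $t$. Such continuations are studied in \cite{BFP}; the form needed here is derived directly. Refine the inner normal fan of $\Delta$ into cones generated by bases $\nu_1,\dots,\nu_r$ of $\ZZ^r$. Each cone belongs to a vertex $v$ of $\Delta$. On the negative of the cone, substitute $x=\sum_j\nu_j\log y_j$ with $y\in(0,1]^r$. Then $F_b=\theta^vG(y)$, where the polynomial $G$ is positive on $[0,1]^r$. The contribution of this cone to $I$ is
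\begin{equation}\label{sector}
\int_{[0,1]^r}\prod_jy_j^{s_j-1}\,G(y)^{-\kappa}\,dy,\qquad s_j=\nu_j\cdot(t-\kappa v).
\end{equation}
Integration by parts continues (\ref{sector}) to all complex $t$, with at most simple poles along the hyperplanes $s_j=0,-1,-2,\dots$. Its $r$-fold residue at $s=-k$ is the Taylor coefficient of $y^k$ in $G^{-\kappa}$. The separation identity of Lemma \ref{real} persists under the continuation.

Let $t_0\in\ZZ^r$. Choose $\tau\in\Delta^\circ$ with $\nu_j\cdot\tau\ne0$ for all generators of all cones. Put $t=-t_0+\varepsilon\tau$ and let $\varepsilon\to0$. If $v\ne0$, some $\nu_j\cdot v$ is non-zero, so $s_j$ is irrational at $\varepsilon=0$, and (\ref{sector}) is $O(\varepsilon^{1-r})$. If $v=0$, then $G=F_b$ and all $\nu_j\cdot\tau$ are positive. In this case $\varepsilon^r$ times (\ref{sector}) tends to $\prod_j(\nu_j\cdot\tau)^{-1}$ times the coefficient of $\theta^{t_0}$ in the binomial expansion of $(c+Z)^{-\kappa}$. Summing over the cones,
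$$\lim_{\varepsilon\to0}\varepsilon^rI(c,\xi;-t_0+\varepsilon\tau,\kappa)=\Omega\sum_{N,t_1}\binom{-\kappa}{N}W(N,t_0,t_1)\,c^{-\kappa-N}\xi^{t_1},$$
where $\Omega>0$ does not depend on $c$ or $\xi$. The sum is finite, because $\mathcal A$ lies in an open half-space. It separates at all positive quadruples, so it is a function of $c$ times a function of $\xi$. The binomial coefficients are non-zero, and (\ref{rank}) follows.
\end{proof}

\section{An Application}\label{s4}

In Example \ref{ex2} the agreement has a simple explanation: $Z$ depends on $\theta_1$ and $\xi$ only through $\theta_1(1+\xi)$. In the following model the parameter of interest cannot be absorbed into the other effects in this way.

\begin{example}
Two symptoms are recorded as absent, mild or severe, coded $0,1,2$, and patients come from two sources. For the first source all nine combinations $(i,j)$ occur, with cell parameters
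$$\theta_0\,\theta_1^{[i\ge1]}\,\theta_2^{[j\ge1]}\,\theta_3^{[i=2]}\,\theta_4^{[j=2]}\,\xi^{[i\ge1,\ j\ge1]},$$
where brackets denote indicators. The second source admits only patients who have both symptoms, at least one of them severe. Its three cells follow the model of Example \ref{ex1} with the same severity effects, so their parameters are $\theta_3$, $\theta_4$ and $\theta_3\theta_4$. This is a relational model on twelve cells, generated by six subsets. It has no overall effect, and the sample size is not a function of the subset sums. The parameter of interest is the odds ratio $\xi$ between the occurrences of the two symptoms.

Here
\begin{align*}
Z+1={}&(1+\theta_3)(1+\theta_4)\\
&+\theta_0\{1+\theta_1(1+\theta_3)+\theta_2(1+\theta_4)+\xi\theta_1\theta_2(1+\theta_3)(1+\theta_4)\}.
\end{align*}
The coefficient of $\theta_0^{m_0}\cdots\theta_4^{m_4}\xi^k$ in $(Z+1)^N$ is
$$\binom{N}{m_0}\binom{N-m_0+m_1}{m_3}\binom{N-m_0+m_2}{m_4}\cdot\frac{m_0!}{k!\,(m_1-k)!\,(m_2-k)!\,(m_0-m_1-m_2+k)!}.$$
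The last factor does not involve $N$, and the others do not involve $k$. Since $Z^N$ is a linear combination of powers of $Z+1$, (\ref{rank}) holds, and with it all statements of Theorem \ref{main}. Under either scheme, the MLE of $\xi$ is the sample odds ratio of the $2\times2$ table of occurrences in the first source, and the conditional test of $\xi=1$ is Fisher's exact test for that table. The profile likelihood and the flat-prior posterior of $\xi$ are also common to the two schemes, although no cell has the same fitted frequency under both schemes for all tables. \qed
\end{example}

\end{document}
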